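# Exact minimax risk of density estimation from finitely many values of the empirical Laplace transform

Claude

*Autonomous unpublished manuscript*

## Abstract

A density on the positive half-line is estimated at a fixed point $x>0$ from the values of the empirical Laplace transform at $\alpha$ positive nodes. For Hölder smoothness $\beta>1/2$, we find the exact asymptotic minimax Mean Squared Error over all measurable functions of these values when $\alpha=O(n^{1/(2\beta+1)})$. The limit is the minimax risk of a band-limited Gaussian model, and the band is an explicit function of the nodes. It follows that order $n^{1/(2\beta+1)}$ nodes are necessary and sufficient for the optimal rate, and that nodes clustered at $\alpha/x$ are asymptotically best. For $\beta=2$, an explicit estimate attains the rate $n^{-4/5}$ with order $n^{1/5}$ values, where the estimate of Elmagbri and Mnatsakanov uses order $n^{2/5}$.

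*Keywords:* Laplace transform; Density estimation; Minimax risk; Exponential sums

## 1. Introduction

In this paper we determine how accurately the density $f$ of a positive random variable can be estimated at a point when the sample is reduced to finitely many values of its empirical Laplace transform.

Elmagbri and Mnatsakanov [1] applied the inversion formula of Mnatsakanov et al. [2] to the values at $\ln b,2\ln b,\dots,\alpha\ln b$. For $f\in C^2$ with exponentially decaying derivatives, they obtained a Mean Squared Error (MSE) of order $n^{-4/5}$ with $\alpha\sim n^{2/5}$. Their estimate is of the beta kernel type introduced by Chen [3]. The $L_p$ minimax properties of beta and gamma kernels were studied by Bertin and Klutchnikoff [4] and Ouimet [5]; these kernels do not exploit smoothness above two. Orthogonal polynomial series in $b^{-X}$ use the same transform values, and classical series arguments already point to $n^{1/(2\beta+1)}$ terms. All these results concern particular estimates.

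Lower bounds are available in neighbouring models. Pham Ngoc [6] found logarithmic rates for moments observed with independent noise. Lee and Kennedy [7] found the pointwise minimax rates for a Hölder binomial mixing density. In both models the law of the data depends on the density only through its moments. The empirical transform is different. Its law depends on all of $f$, and its exact values can carry much more information than their means: values at very large nodes nearly reveal the smallest observations. Matching the transforms of two densities therefore does not by itself give a lower bound.

Our main goal is an exact result covering all estimates and arbitrary positive nodes. For $\beta>1/2$, $x>0$ and $O(n^{1/(2\beta+1)})$ nodes $t$, we show that the limiting minimax risk depends on the nodes only through the solution $\Omega$ of
$$\sum_t \frac{2t}{t^2+\Omega^2}=x .$$
It is the risk of estimating a function in white noise when only the frequencies below $\Omega$ are observed. To our knowledge, the lower bound, the exact limit and the optimal choice of nodes are new.

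Several tools are borrowed. Blaschke products govern approximation by exponentials in Newman's Müntz–Jackson theorem [8]. We use inequalities of Turán and of Borwein and Erdélyi [9–11], the renormalization of Donoho and Low [12], and a Hunt–Stein type averaging. We also use Gaussian wave packets, as in the FBI transform [13], and finite-dimensional Malliavin integration by parts, as in Bally and Caramellino [14].

Section 2 introduces the notation and the estimate. Section 3 states and proves the main theorem. Section 4 compares sets of nodes and returns to the bound of [1]. Section 5 lists the conclusions and the limitations.

## 2. Preliminaries and notation

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbb R_+=[0,\infty)$, and fix $x>0$. For a finite nonempty set $T\subset(0,\infty)$, with $\alpha=|T|$, the data are
$$\widehat{\mathscr L}_T=(\widehat{\mathscr L}_t)_{t\in T},\qquad \widehat{\mathscr L}_t=\frac1n\sum_{i=1}^n e^{-tX_i}.$$
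The nodes of [1] form the grid $T_{\alpha,b}=\{j\ln b:1\le j\le\alpha\}$, $b>1$.

Write $\beta=r+\nu$ with an integer $r\ge0$ and $0<\nu\le1$, and put
$$[G]_\beta=\sup_{u\neq v}\frac{|G^{(r)}(u)-G^{(r)}(v)|}{|u-v|^\nu}.$$
For $L,A>0$, let $\Sigma$ be the class of densities on $\mathbb R_+$ with $[f]_\beta\le L$ and $f(x)\le A$. Such densities have uniformly bounded derivatives up to order $r$. Without loss of generality, $A$ is at most the supremum of $f(x)$ over densities with $[f]_\beta\le L$. Define
$$R_n(T)=\inf_{D}\sup_{f\in\Sigma}E_f\big(D(\widehat{\mathscr L}_T)-f(x)\big)^2,$$
where $D$ is any measurable function. Let $R_n^*$ be the corresponding risk for the whole sample.

**The band of a set of nodes.** Put
$$\Psi_T(\omega)=\sum_{t\in T}\frac{2t}{t^2+\omega^2}.$$
Let $\Omega_T$ be the positive solution of $\Psi_T(\omega)=x$, with $\Omega_T=0$ if there is none. Since $2t\omega\le t^2+\omega^2$,
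$$\Omega_T\le |T|/x. \tag{1}$$
We consider sequences $T=T_n$ and scales $h=h_n$ such that, for some $a_0>0$,
$$n^{-1/(2\beta+1)}\le h\le n^{-a_0},\qquad h|T|=O(1),\qquad h\Omega_T\to\lambda\in[0,\infty). \tag{2}$$
These conditions imply
$$\liminf\Psi_T(\mu/h)>x\quad(0<\mu<\lambda),\qquad \limsup\Psi_T(\mu/h)<x\quad(\mu>\lambda). \tag{3}$$
Indeed, $\Psi_T(\mu/h)$ is the integral of $2s/(s^2+\mu^2)$ against $h\sum_t\delta_{ht}$, a measure of bounded mass on $[0,\infty]$. Every subsequential limit is therefore either zero or strictly decreasing in $\mu>0$. It is at least $x$ for $\mu<\lambda$ and at most $x$ for $\mu>\lambda$, which gives (3).

**The Gaussian model.** Let $H=\{G:\mathbb R\to\mathbb R:[G]_\beta\le L\}$. For $0<\lambda\le\infty$, let $\mathcal S_\lambda$ consist of the real Schwartz functions whose Fourier transform $\hat\varphi(\xi)=\int e^{-i\xi z}\varphi(z)\,dz$ has compact support in $(-\lambda,\lambda)$. In the *band-$\lambda$ model* one observes
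$$Y(\varphi)=\int\varphi G+\sqrt A\,W(\varphi),\qquad\varphi\in\mathcal S_\lambda,$$
where $W$ is standard white noise. Define
$$\rho(\lambda)=\inf_D\sup_{G\in H}E\big(D(Y)-G(0)\big)^2,\qquad \rho(0)=\infty,$$
$$\kappa=\sup\Big\{G(0):G\in H,\ \int\varphi G=0\text{ for all }\varphi\in\mathcal S_1\Big\}.$$
The functions in the last supremum are bounded (see the proof of Lemma 5). For integer $\beta$, the sharp Bohr–Favard inequality for bounded functions with no spectrum in $(-1,1)$ [15] gives
$$\kappa=\frac{4L}{\pi}\sum_{j\ge0}\frac{(-1)^{j(\beta+1)}}{(2j+1)^{\beta+1}}.$$
In particular, $\kappa=\pi^2L/8$ for $\beta=2$.

**The estimate.** For a small fixed $\delta>0$, let $T'=T\cap[\delta/h,1/(\delta h)]$. Put $B(s)=\prod_{t\in T'}(s-t)/(s+t)$, and let $q_t$ be the residue of $B$ at $-t$. For $K\in\mathcal S_\lambda$, define
$$\hat f_{T,K}(x)=\frac1h\sum_{t\in T'}a_t(K)\widehat{\mathscr L}_t,\qquad a_t(K)=\frac{q_t}{2\pi}\int\frac{\hat K(\xi)e^{-i\xi x/h}}{(t+i\xi/h)B(i\xi/h)}\,d\xi. \tag{4}$$

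**Exponential sums.** Let $E_T$ be the real span of the functions $e^{-tu}$, $t\in T$. We use three known facts.

- **(E1)** A nonzero sum $\sum_jP_j(u)e^{s_ju}$, with distinct real $s_j$ and real polynomials $P_j$, has fewer than $\sum_j(1+\deg P_j)$ real zeros [16, Part V].
- **(E2)** For $\psi\in E_T$ and $\varrho>0$, $|\psi'(y)|\le(2\alpha/\varrho)\max_{[y-\varrho,y+\varrho]}|\psi|$ [9].
- **(E3)** For $\psi\in E_T$, $y>0$ and $u\ge1$, $|\psi(y+u)|\le(2eu)^\alpha\max_{[y,y+1]}|\psi|$. This is Turán's inequality; see [11, Lemma 12.2].

Constants $c,C>0$ do not depend on $n$.

## 3. Minimax mean squared errors

**Theorem 1.** *Let $\beta>1/2$ and $x>0$, and assume (2).*

*(i) If $h=n^{-1/(2\beta+1)}$, then*
$$n^{2\beta/(2\beta+1)}R_n(T)\to\rho(\lambda),\qquad n^{2\beta/(2\beta+1)}R_n^*\to\rho(\infty).$$

*(ii) If $nh^{2\beta+1}\to\infty$, then*
$$h^{-2\beta}R_n(T)\to\kappa^2\lambda^{-2\beta},$$
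*the limit being infinite for $\lambda=0$. For $\lambda>0$, estimates of the form (4) come arbitrarily close to this limit.*

The proof rests on two facts. Frequencies below $\Omega_T$ can be computed from the data (Lemma 2). Frequencies above $\Omega_T$ have a negligible effect on the law of the data (Lemma 4). Lemmas 3, 5 and 6 are auxiliary.

**Lemma 2.** *Assume (2) with $\lambda>0$, and let $K\in\mathcal S_\lambda$. If $\delta$ is small enough, then for every $p$,*
$$\sup_{u\ge0}\Big|K\Big(\frac{u-x}h\Big)-\sum_{t\in T'}a_t(K)e^{-tu}\Big|=O(h^p).$$

**Proof of Lemma 2.** Let $\hat K$ be supported in $[-\mu,\mu]$, with $0<\mu<\lambda$. The nodes outside $T'$ contribute at most $2\alpha h\delta\max(1,\mu^{-2})$ to $\Psi_T(\mu/h)$. By (3), for small $\delta$ there is $\eta>0$ such that $\Psi_{T'}(\xi/h)\ge x+\eta$ for $|\xi|\le\mu$ and large $n$. Define the real function
$$k(u)=\frac1{2\pi}\int\frac{\hat K(\xi)e^{i\xi(u-x)/h}}{B(i\xi/h)}\,d\xi .$$
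We have $|B(i\omega)|=1$ and $\frac{d}{d\omega}\log B(i\omega)=-i\Psi_{T'}(\omega)$. Thus the integrand is $\pm\hat K(\xi)e^{i\theta(\xi)/h}$, where
$$\theta'(\xi)=u-x+\Psi_{T'}(\xi/h)\ge u+\eta .$$
The higher derivatives of $\theta$ are uniformly bounded, because $ht\ge\delta$ and $h\alpha=O(1)$. Repeated integration by parts gives $|k(u)|\le C_ph^p(1+u)^{-p}$ for $u\ge0$.

Put $q(u)=\sum_{T'}q_te^{-tu}$ for $u>0$. Its Laplace transform is $B-1$, so for $u\ge0$,
$$K\Big(\frac{u-x}h\Big)=k(u)+\int_0^uq(u-y)k(y)\,dy+\int_{-\infty}^0q(u-y)k(y)\,dy .$$
The last integral equals $\sum a_t(K)e^{-tu}$. Since $|B(i\omega)-1|\le2\min(1,\sum_{T'}t/|\omega|)$, Plancherel's theorem gives $\|q\|_2^2\le C\sum_{T'}t=O(h^{-2})$. The Cauchy–Schwarz inequality completes the proof. □

The second part of the next lemma is a variant of the shift argument of Borwein and Erdélyi [10].

**Lemma 3.** *Let $\psi\in E_T$.*

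*(i) If $\omega>0$ and $d=u-|y|-\Psi_T(\omega)>0$, then*
$$|\psi(u+iy)|\le(\omega^{1/2}+d^{-1/2})\,e^{\omega|y|}\,\|\psi\|_{L_2(\mathbb R_+)}.$$

*(ii) If the set $\mathcal B$ has measure $|\mathcal B|\le\varrho/(16\alpha)$, then*
$$\psi(y)^2\le\frac{16\alpha}{\varrho}\int_{[y-\varrho,y+\varrho]\setminus\mathcal B}\psi^2 .$$

**Proof of Lemma 3.** (i) Let $F$ be the Laplace transform of $\psi$, and let $B_T(s)=\prod_{t\in T}(s-t)/(s+t)$. The rational function $F/B_T$ vanishes at infinity, has its poles in the right half-plane, and has modulus $|F|$ on the imaginary axis. It is therefore the transform of a function on $(-\infty,0)$ with norm $\|\psi\|_2$. Hence
$$|F(s)|\le|B_T(s)|\,\|\psi\|_2/\sqrt{2\sigma}\qquad\text{for }\operatorname{Re}s=-\sigma<0.$$
On the rays $s=-\sigma\pm i(\omega+\sigma)$, the inequality $\ln z\le(z-1/z)/2$ for $z\ge1$ gives
$$\ln\Big|\frac{s-t}{s+t}\Big|\le\frac{2t\sigma}{|t^2-s^2|}\le\frac{2t\sigma}{t^2+\omega^2}.$$
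So $|B_T(s)|\le e^{\sigma\Psi_T(\omega)}$ there.

Write $\psi(z)=(2\pi i)^{-1}\int e^{sz}F(s)\,ds$, with $z=u+iy$, along the two rays and the segment $[-i\omega,i\omega]$. By Plancherel's theorem the segment contributes at most $(\omega/\pi)^{1/2}e^{\omega|y|}\|\psi\|_2$. The rays contribute at most $\pi^{-1}e^{\omega|y|}\|\psi\|_2\int_0^\infty e^{-\sigma d}\sigma^{-1/2}d\sigma$. This proves (i).

(ii) Fix $\tau>0$. The vectors $(\psi(j\tau))_{j=1}^{2\alpha}$, $\psi\in E_T$, form a space of dimension at most $\alpha$. Its orthogonal projector has a diagonal entry at most $1/2$. For that coordinate, the square is at most the sum of the other squares. As $E_T$ is shift invariant,
$$\psi(y)^2\le\sum_{0<|j|<2\alpha}\psi(y+j\tau)^2. \tag{5}$$
Put $\tau_0=\varrho/(2\alpha)$. Since $\sum_{s\le j\le2s}1/j\le2$ for all $s>0$, every $g\ge0$ satisfies
$$\int_{\tau_0/2}^{\tau_0}\sum_{0<|j|<2\alpha}g(y+j\tau)\,d\tau\le2\int_{y-\varrho}^{y+\varrho}g .$$
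Taking $g=1_{\mathcal B}$ shows that all the points $y+j\tau$ avoid $\mathcal B$ for a set of $\tau\in[\tau_0/2,\tau_0]$ of measure at least $\tau_0/4$. Integrate (5) over this set and take $g=\psi^21_{\mathcal B^c}$. □

**Lemma 4.** *Let $\beta>1/2$ and assume (2). Let $\Gamma$ be a real Schwartz function with $\hat\Gamma=0$ on $[-\mu,\mu]$, where $\mu>\lambda$. There is $\vartheta\in C_c^\infty(0,\infty)$, equal to one near $x$, for which*
$$v(u)=h^{\beta+1}\,\Gamma\Big(\frac{u-x}h\Big)e^{-(u-x)^2/(2h)}\vartheta(u) \tag{6}$$
*has the following property. Let $f_n$ be smooth densities satisfying, on each bounded interval of $\mathbb R_+$,*
$$c\le f_n\le C,\qquad |f_n'|\le C/h,\qquad |f_n''|\le C/h^2. \tag{7}$$
*Then the total variation distance between the laws of $\widehat{\mathscr L}_T$ under $f_n$ and under $f_n+v'$ tends to zero.*

**Proof of Lemma 4.** We show that $v$ is almost orthogonal to $E_T$. We then cancel its remaining effect on the data by moving half of the observations.

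*Step 1: almost orthogonality.* Fix $\lambda<\lambda_0<\mu$. By (3), there is $\eta>0$ with $\Psi_T(\lambda_0/h)\le x-5\eta$ for large $n$. Take $0\le\vartheta\le1$ equal to one on $[x-\eta,x+\eta]$ and supported in $[x-2\eta,x+2\eta]$. Put $y_0=\min(\eta,\mu-\lambda_0)$.

For $\psi\in E_T$ and $\delta_1>0$, the function $\tilde\psi(u)=e^{-\delta_1u/h}\psi(\eta+u)$ has nodes $T+\delta_1/h$. This shift changes $\Psi_T(\lambda_0/h)$ by at most $2\alpha h\delta_1/\lambda_0^2$. Choose $\delta_1$ so that this change is at most $\eta$ and $\delta_1x\le y_0^2/4$.

By (E3) and $\alpha=O(1/h)$, there is a fixed $M_0>x+2\eta$ with $\|\tilde\psi\|_2\le C\max_{[\eta,M_0]}|\psi|$. Lemma 3(i), applied to $\tilde\psi$, gives
$$|\psi(x+s+iy)|\le Ch^{-1/2}e^{(\lambda_0|y|+y_0^2/4)/h}\max_{[\eta,M_0]}|\psi|,\qquad |s|,|y|\le\eta. \tag{8}$$
For $\xi\ge\mu$, consider
$$\int_{-\eta}^{\eta}e^{i\xi s/h-s^2/(2h)}\psi(x+s)\,ds.$$
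Move the path to the other three sides of the rectangle of height $y_0$. On these sides,
$$-\xi y-\tfrac12(s^2-y^2)+\lambda_0y\le-\tfrac12(s^2+y^2)\le-\tfrac12y_0^2 .$$
By (8), the integral is at most $Ce^{-c/h}\max_{[\eta,M_0]}|\psi|$, uniformly in $\xi$. The case $\xi\le-\mu$ is symmetric. For $|u-x|\ge\eta$, the Gaussian factor in (6) is itself exponentially small. Fourier inversion of $\Gamma$, followed by Lemma 3(ii) with $\mathcal B=\emptyset$, yields
$$\Big|\int v\psi\Big|\le Ce^{-c/h}\|\psi\|_{L_2(J)},\qquad J=[\eta/2,M_0+1]. \tag{9}$$

*Step 2: the score.* Let $f=f_n+\theta v'$, $0\le\theta\le1$. For large $n$ these are densities satisfying (7), and all bounds below are uniform in $\theta$. Put
$$\mathbf e(u)=(e^{-tu})_{t\in T},\qquad S=\sum_{i\le n}\mathbf e(X_i),\qquad m=\lceil n/2\rceil,\qquad Z=\sum_{i>m}\frac{v'(X_i)}{f(X_i)}.$$
For smooth compactly supported $\Theta$ with $|\Theta|\le1$, exchangeability gives
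$$\frac d{d\theta}E\Theta(S)=\frac n{n-m}E[\Theta(S)Z].$$
It suffices to prove that $E[\Theta(S)Z]\to0$ uniformly in $\Theta$.

Define a linear functional on $E_T$ by $\Lambda\psi=\sum_{i>m}(v\psi/f)(X_i)$. Let $\|\Lambda\|$ be its norm with respect to $L_2(J)$. If $(\psi_j)$ is an orthonormal basis of $E_T$ in $L_2(J)$, Lemma 3(ii) gives $\sum_j\psi_j^2\le C/h$ on the support of $v$. By (9) and $\int v^2\le Ch^{2\beta+3}$,
$$E\|\Lambda\|^2\le n^2\sum_j\Big(\int v\psi_j\Big)^2+n\int\frac{v^2}f\sum_j\psi_j^2\le Cnh^{2\beta+2}. \tag{10}$$

*Step 3: an empirical norm.* Choose $0<5\varepsilon<a_0(2\beta-1)$ and an integer $k\ge6/\varepsilon$. Put
$$M=M_0+2,\qquad \ell=n^{-\varepsilon},\qquad \gamma=n^{-1+\varepsilon},\qquad I_\ell=[\ell,M-\ell].$$
Since $1/n\le h^{2\beta+1}$, we have $\gamma/(h^2\ell)\to0$. Let $w(u)=u^k(M-u)^k$ on $[0,M]$ and $w=0$ elsewhere. Define
$$\langle\psi,\phi\rangle_m=\sum_{i\le m}(w\psi\phi)(X_i),\qquad \Delta=\max_{u\in[0,M]}\min_{i\le m}|u-X_i| .$$
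By (7), $P(\Delta>\gamma/2)\le Cn\exp(-cn^\varepsilon)$.

We claim that on $\{\Delta\le\gamma\}$, for all $\psi\in E_T$ and $y\in I_\ell$,
$$w(y)\psi(y)^2\le\frac{C\gamma}{h\ell}\|\psi\|_m^2,\qquad w(y)\psi'(y)^2\le\frac{C\gamma}{(h\ell)^3}\|\psi\|_m^2,\qquad \|\psi\|_{L_2(J)}^2\le C\gamma\|\psi\|_m^2. \tag{11}$$
For $\psi\ne0$, let $\mathcal B$ be the $2\gamma$-neighbourhood of the zeros of $\psi'$. By (E1), $|\mathcal B|\le4\alpha\gamma=o(\ell/\alpha)$. If $u\in[2\gamma,M-2\gamma]\setminus\mathcal B$, then $\psi$ is monotone on $[u-2\gamma,u+2\gamma]$, and each half of this interval contains an observation. Therefore
$$\psi(u)^2\le\sum_{i\le m:\ |X_i-u|\le2\gamma}\psi(X_i)^2. \tag{12}$$
Insert (12) in Lemma 3(ii) with $\varrho=\ell/4$. Since $w$ is comparable to $w(y)$ within distance $3\ell/4$ of $y$,
$$w(y)\max_{|u-y|\le\ell/4}\psi(u)^2\le C\gamma(h\ell)^{-1}\|\psi\|_m^2 .$$
This gives the first inequality in (11), and (E2) gives the second. For the third, integrate (12) over $J\setminus\mathcal B$. On $J\cap\mathcal B$, use the first inequality and $|\mathcal B|/(h\ell)\to0$.

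*Step 4: integration by parts.* On $\{\Delta\le\gamma\}$, define $p\in E_T$ by $\langle p,\psi\rangle_m=\Lambda\psi$ for all $\psi\in E_T$. Put $V_i=(wp)(X_i)$ for $i\le m$. Then
$$\sum_{i\le m}V_i\psi(X_i)=\Lambda\psi,\qquad \sum_{i\le m}V_i^2\le C\|p\|_m^2\le C\gamma\|\Lambda\|^2. \tag{13}$$
Let $\zeta=\zeta_0(\Delta/\gamma)$, where $0\le\zeta_0\le1$ is smooth, equals one on $[0,1/2]$ and vanishes on $[1,\infty)$. By the last inequality in (11), $\zeta V$ is a bounded Lipschitz function of $(X_1,\dots,X_m)$ for fixed $n$ and $\Lambda$. Write $\partial_i=\partial/\partial X_i$ and
$$\operatorname{div}_fU=\sum_{i\le m}\big(\partial_iU_i+U_i\,(\ln f)'(X_i)\big).$$
The coordinates of $\mathbf e'$ belong to $E_T$. Integrate by parts in the $X_i$ with $i>m$, apply (13), and integrate by parts in the $X_i$ with $i\le m$:
$$E[\zeta\Theta(S)Z]=-E[\zeta\,\nabla\Theta(S)\cdot\Lambda\mathbf e']=-E\sum_{i\le m}\zeta V_i\,\partial_i[\Theta(S)]=E[\Theta(S)\operatorname{div}_f(\zeta V)].$$
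There are no boundary terms, because $v$ has compact support and $w$ vanishes at $0$ and $M$. Also $E|(1-\zeta)Z|\to0$, since $EZ^2\le Cn$. It remains to show that $E|\operatorname{div}_f(\zeta V)|\to0$.

Take a smooth $0\le\chi\le1$ equal to one on $I_{2\ell}$ and supported in $I_\ell$, with $|\chi'|\le C/\ell$. Split $\zeta V=U+U^{\circ}$, where $U_i=\zeta\chi(X_i)V_i$. Let $E'$ denote expectation over $X_1,\dots,X_m$ only.

*Step 5: the interior part.* Two integrations by parts give the usual identity
$$E'(\operatorname{div}_fU)^2=E'\sum_{i,j}\partial_iU_j\,\partial_jU_i-E'\sum_iU_i^2(\ln f)''(X_i). \tag{14}$$
It extends to our Lipschitz field by mollification. Only indices with $X_i,X_j\in I_\ell$ contribute.

Differentiating the equation that defines $p$ gives $\langle\partial_jp,\psi\rangle_m=-(wp\psi)'(X_j)$. For $X_j\in I_\ell$, (11) and $|w'|\le Cw/\ell$ imply
$$\|\partial_jp\|_m\le C\gamma(h\ell)^{-2}\|p\|_m,\qquad (wp)'(X_j)^2\le C\gamma(h\ell)^{-3}\|p\|_m^2 .$$
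Now $\partial_jV_i=1_{\{i=j\}}(wp)'(X_j)+w(X_i)(\partial_jp)(X_i)$, and $\gamma\le h\ell$. Hence
$$\sum_{j:X_j\in I_\ell}\sum_i(\partial_jV_i)^2\le Cn\gamma(h\ell)^{-3}\|p\|_m^2 .$$
The terms of (14) containing $\chi'$ or $(\ln f)''$ are bounded by $C(\ell^{-2}+h^{-2})\|p\|_m^2$, which is smaller. The terms containing $\nabla\zeta$ are negligible, because $|\nabla\zeta|^2\le Cn\gamma^{-2}1_{\{\Delta>\gamma/2\}}$. By (13) and (10),
$$E(\operatorname{div}_fU)^2\le Cn\gamma^2(h\ell)^{-3}\cdot nh^{2\beta+2}=Ch^{2\beta-1}n^{5\varepsilon}\to0 .$$

*Step 6: the edge part.* If $\Delta\le\gamma$ and $X_i\notin I_{2\ell}$, then
$$|V_i|\le w(X_i)^{1/2}\|p\|_m\le C\ell^{k/2}\|\Lambda\|=:\epsilon_n.$$
Fix all observations except $u=X_i$, and suppose that $\Delta\le\gamma$ for some $u$. The other observations then include more than $\alpha$ distinct points of $(0,M)$. By (E1), they define an inner product on $E_T$. Let $p_0$ represent $\Lambda$ in this inner product, and let $Q(u)$ be the diagonal of its reproducing kernel. The rank-one update formula gives
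$$V_i=\frac{w(u)p_0(u)}{1+w(u)Q(u)} .$$
The function $Q$ is a sum of at most $\alpha^2$ exponentials. By (E1), $V_i$ is either constant on $(0,M)$ or takes each value there at most $C\alpha^2\le Cn$ times. The area formula therefore gives
$$\int_{\{u\in(0,M):\,|V_i|\le\epsilon_n\}}|\partial_iV_i|\,du\le Cn\epsilon_n .$$
The factors $\partial_i\zeta$, $\chi'$ and $(\ln f)'$ are all $O(n)$. Thus $E'|\operatorname{div}_fU^{\circ}|\le Cn^2\epsilon_n\le C\|\Lambda\|/n$. By (10), its expectation tends to zero. □

For the Gaussian model, fix $K_0,\dots,K_r\in\mathcal S_\lambda$ with $\int K_i(z)z^j\,dz=1_{\{i=j\}}$ for $j\le r$. Let $\mathcal S_\lambda^0$ be the subspace of $\mathcal S_\lambda$ annihilating polynomials of degree at most $r$. Call an estimate *regular* if it has the form
$$Y(K_0)+g\big(Y(\varphi_1),\dots,Y(\varphi_N)\big),$$
with $\varphi_j\in\mathcal S_\lambda^0$ and $g$ bounded and continuous.

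**Lemma 5.** *Let $\epsilon>0$.*

*(i) For $0<\lambda\le\infty$, some regular estimate has maximal risk at most $\rho(\lambda)+\epsilon$.*

*(ii) Let $0<\mu<\lambda\le\infty$, or $\mu=\lambda=\infty$. There is a prior on finitely many $G_j\in C_c^\infty(\mathbb R)$, with $[G_j]_\beta<L$, whose Bayes risk in the band-$\mu$ model exceeds $\rho(\lambda)-\epsilon$.*

*(iii) We have $0<\kappa<\infty$. For $0<\mu<\infty$, there is $K\in\mathcal S_\mu$ with $\sup_{H}|\int KG-G(0)|\le\kappa\mu^{-\beta}+\epsilon$. There is also a real Schwartz function $\Gamma$ with $\hat\Gamma=0$ on $[-\mu,\mu]$, $[\Gamma']_\beta<L$ and $\Gamma'(0)>\kappa\mu^{-\beta}-\epsilon$.*

*(iv) The function $\rho$ is finite, positive, nonincreasing and continuous on $(0,\infty]$, and $\rho(\lambda)\ge\kappa^2\lambda^{-2\beta}$.*

**Proof of Lemma 5.** Let $H_0=\{G\in H:G^{(j)}(0)=0,\ j\le r\}$. This set is convex, symmetric and compact under locally uniform convergence. Its members satisfy $|G(z)|\le L|z|^\beta$.

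(i) The risk of a regular estimate is unchanged when a polynomial of degree at most $r$ is added to $G$. It is continuous on $H_0$ and convex in the estimate. Let $\rho^*$ be the minimax risk among regular estimates. By Fan's minimax theorem [17], there is a prior on $H_0$ for which the best average risk of regular estimates is $\rho^*$. Bounded continuous cylinder functions are dense in $L_2$. So, under this prior, $\rho^*$ is the least mean squared error of predicting $Y(K_0)$ from $Y|_{\mathcal S_\lambda^0}$.

Add to $G$ an independent polynomial $\sum_{i\le r}p_iz^i$, with $(p_i)$ uniform on $[-\tau,\tau]^{r+1}$. The observation becomes $Y|_{\mathcal S^0_\lambda}$ together with $(Y(K_i)+p_i)_i$. Estimating the target $p_0$ is equivalent to predicting $Y(K_0)$.

As $\tau\to\infty$, the total variation distance between the laws of $(Y,(Y(K_i)+p_i)_i)$ and $(Y,(p_i)_i)$ tends to zero. The variable $Y(K_0)$ has a fixed square integrable law. Truncating it shows that the Bayes risk tends to $\rho^*$. Hence $\rho(\lambda)=\rho^*$, which proves (i).

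(ii) Use the prior just constructed, with $\tau$ large and fixed. Its members satisfy $|G^{(j)}(z)|\le C(1+|z|)^{\beta-j}$ for $j\le r$. Put $\chi(z)=\chi_0(\ln|z|/\ln R)$, where $0\le\chi_0\le1$ is smooth, equals one on $(-\infty,1]$ and vanishes on $[2,\infty)$. Then
$$|\chi^{(j)}(z)|\le\frac{C_j}{(R+|z|)^{j}\ln R},\qquad j\ge1. \tag{15}$$
In Leibniz's formula for $(\chi G)^{(r)}$, each term containing a derivative of $\chi$ has derivative at most $C|z|^{\nu-1}/\ln R$ in absolute value. For $|z|\le|z'|$ we also have
$$|G^{(r)}(z)|\,|\chi(z')-\chi(z)|\le\frac C{\ln R}\int_{|z|}^{|z'|}y^{\nu-1}dy .$$
It follows that $[\chi G]_\beta\le L+C/\ln R$.

Choose $k\in\mathcal S_{\lambda-\mu}$ with $\hat k=1$ near zero; when $\lambda=\infty$, take $k\in\mathcal S_1$. Taylor's formula and (15) give $|\chi*k-\chi|(z)\le C_p(R+|z|)^{-p}$ for every $p$. Therefore $\chi_1=(\chi*k)/\max(1,\|\chi*k\|_\infty)$ satisfies $\|(\chi_1-\chi)G\|_2\to0$ as $R\to\infty$, uniformly over the prior.

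For $\varphi\in\mathcal S_\mu$ we have $\chi_1\varphi\in\mathcal S_\lambda$. With an independent white noise $W'$, the process
$$Y(\chi_1\varphi)+\sqrt A\,W'\big((1-\chi_1^2)^{1/2}\varphi\big)$$
is a band-$\mu$ observation of $\chi_1G$. So its Bayes risk for $G(0)$ is at least that of $Y$. Since $|G(0)|\le\tau$, replacing $\chi_1G$ by $\chi G$ changes this risk by $o(1)$.

Multiply $\chi G$ by a constant $c_R=1-O(1/\ln R)$ that makes all the seminorms less than $L$. The new observation can be simulated from the old one, so the Bayes risk is at least $c_R^2$ times its previous value. Finally, fix $R$ large. The resulting functions are bounded and equicontinuous, with a common compact support. Mollifying them and passing to a fine finite net changes the Bayes risk arbitrarily little.

(iii) By scaling, take $\mu=1$. A small multiple of $\cos z$ shows that $\kappa>0$. Put
$$\kappa'=\inf_{K\in K_0+\mathcal S_1^0}\ \sup_{G\in H_0}\int KG .$$
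Then $\kappa\le\kappa'<\infty$. The minimax theorem gives $G\in H_0$ that annihilates $\mathcal S_1^0$ and has $\int K_0G=\kappa'$. The function
$$G_1(z)=\sum_{i\le r}\Big(\int K_iG\Big)z^i-G(z)$$
belongs to $H$, annihilates $\mathcal S_1$, and has $G_1(0)=\kappa'$. Thus $\kappa=\kappa'$, which gives $K$.

By translation invariance, any function in $H$ annihilating $\mathcal S_1$ is bounded by $\kappa$. Mollify $G_1$, so that all its derivatives are bounded. Dilate it slightly to widen its spectral gap beyond $[-1,1]$, and shrink it slightly to make its seminorm less than $L$. Then multiply it by $k(\delta z)$, where $k\in\mathcal S_1$ and $|k|\le k(0)=1$. For small $\delta$, the product retains these two properties, and it is a Schwartz function. Its antiderivative is the required $\Gamma$.

(iv) Monotonicity is clear, a linear estimate gives finiteness, and two-point priors give both lower bounds. Display the noise level as a second argument. The substitution $G(z)=\lambda^{-\beta}G_1(\lambda z)$ gives
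$$\lambda^{2\beta}\rho(\lambda,A)=\rho(1,A\lambda^{2\beta+1}),$$
which is nondecreasing in $\lambda$. Together with monotonicity, this proves continuity on $(0,\infty)$. Continuity at infinity follows from (i), since a regular estimate uses a bounded band. □

**Lemma 6.** *For $0<\epsilon<A$, there is a positive density $f_0$ with bounded derivatives of all orders and $A-\epsilon<f_0(x)<A$ that has the following property. If $G_n\to G$ in the Schwartz space, $[G]_\beta<L$ and $h\to0$, then*
$$\limsup\big[f_0+h^\beta G_n((\cdot-x)/h)\big]_\beta<L .$$

**Proof of Lemma 6.** Take a density $f$ with $[f]_\beta\le L$ and $f(x)>A-\epsilon$. Mollify it by averaging the shifts $f(\cdot+y)$ over small $y>0$. Multiply by a constant less than one, so that the value at $x$ lies in $(A-\epsilon,A)$. Restore the mass with a multiple of $ce^{-cu}$, with $c$ small. This gives a smooth positive density $f_0$ with $[f_0]_\beta<L$.

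Suppose that $\nu<1$. The Hölder quotient of the perturbation is $o(1)$ at distances above $\sqrt h$, and that of $f_0$ is $o(1)$ at distances below $\sqrt h$. The assertion follows.

Suppose that $\beta$ is an integer. Choose $Q\in C_c^\infty$ with $\int Q=0$, $Q^{(\beta)}(0)=1$ and $-\eta\le Q^{(\beta)}\le1+\eta$. For instance, let $Q^{(\beta)}$ be a narrow bump plus a small correction on $[1,2]$ that cancels its moments up to order $\beta$. Subtract $f_0^{(\beta)}(x)\delta^\beta Q((u-x)/\delta)$ from $f_0$. For small $\eta$ and $\delta$, this preserves the previous properties and makes $f_0^{(\beta)}(x)=0$. Now the $\beta$-th derivative of $f_0$ is small near $x$, and that of the perturbation tends to zero away from $x$. □

**Proof of Theorem 1.** Extend each $f\in\Sigma$ to $u<0$ by its Taylor polynomial of degree $r$ at zero. Then $G_f(z)=h^{-\beta}f(x+hz)$ belongs to $H$. Put
$$Y_n(\varphi)=\frac1{nh^{\beta+1}}\sum_{i=1}^n\varphi\Big(\frac{X_i-x}h\Big).$$
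Since $\varphi$ decreases rapidly, $EY_n(\varphi)=\int\varphi G_f+o(1)$ uniformly on $\Sigma$. By Lemma 2, for $\varphi\in\mathcal S_\lambda$ the statistic $Y_n(\varphi)$ can be computed from $\widehat{\mathscr L}_T$ up to a uniformly bounded error that tends to zero. Such errors do not affect the limits below.

*Upper bound in (i).* Let $\lambda>0$, and take a regular estimate $D$ from Lemma 5(i). Put $\hat A=h^\beta Y_n(K_0)$. To the vector $(Y_n(K_0),Y_n(\varphi_1),\dots,Y_n(\varphi_N))$, add a centred Gaussian vector whose covariance is $(A-\hat A)_+$ times the Gram matrix of $K_0,\varphi_1,\dots,\varphi_N$. Apply $D$ and multiply by $h^\beta$.

Take any sequence $f_n\in\Sigma$. Along a subsequence, $f_n(x)\to A'\le A$, and $G_{f_n}$ minus its Taylor polynomial at zero converges to some $G\in H_0$. Here $nh^{2\beta+1}=1$, and the summands of $Y_n$ are $O(h^\beta)$. By Lindeberg's theorem,
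$$\big(Y_n(K_0)-h^{-\beta}f_n(x),\,Y_n(\varphi_1),\dots,Y_n(\varphi_N)\big)$$
converges in law to the Gaussian observation of $G$ with noise level $A'$. Its fourth moments are bounded.

As $\hat A\to A'$ in probability, the added noise raises the level to $A$. The normalized risk thus converges to the risk of $D$ at $G$, which is at most $\rho(\lambda)+\epsilon$. Averaging over the added noise does not increase the risk. The same argument with $\lambda=\infty$ bounds $R_n^*$.

*Lower bound in (i).* Fix $\lambda<\lambda_1<\mu<\lambda_2<\infty$. Take the functions $G_j$ and the prior of Lemma 5(ii) for $(\mu,\lambda_2)$. Take $f_0$ from Lemma 6, and put
$$f_j(u)=\Big(1-h^{\beta+1}\int G_j\Big)f_0(u)+h^\beta G_j\Big(\frac{u-x}h\Big).$$
For large $n$, $f_j\in\Sigma$, and $h^{-\beta}(f_j(x)-f_0(x))\to G_j(0)$.

Choose an even smooth multiplier $0\le\phi\le1$, equal to one on $[-\lambda_1,\lambda_1]$ and supported in $(-\mu,\mu)$. Define $G_j^\flat$ by $\widehat{G_j^\flat}=\phi\,\hat G_j$. Then $G_j-G_j^\flat=\Gamma_j'$, where $\Gamma_j$ is a Schwartz function and $\hat\Gamma_j=0$ on $[-\lambda_1,\lambda_1]$. Let $v_j$ be given by (6) with $\Gamma=\Gamma_j$, and put $f_j^\flat=f_j-v_j'$.

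By Lemma 4, the laws of $\widehat{\mathscr L}_T$ under $f_j$ and $f_j^\flat$ are at total variation distance $o(1)$. The normalized targets are bounded, so estimates may be clipped. The normalized Bayes risk therefore changes by $o(1)$ if the data are drawn from $f_j^\flat$, with the targets $G_j(0)$ unchanged. It can only decrease if the whole sample from $f_j^\flat$ is then revealed.

The functions $s_j=f_j^\flat/f_0-1$ satisfy
$$\|s_j\|_\infty\to0,\qquad\int s_jf_0=0,\qquad n\int s_js_lf_0\to\frac1{f_0(x)}\int G_j^\flat G_l^\flat .$$
Expanding the logarithm and applying Lindeberg's theorem, the likelihood ratios converge jointly to those of the white noise model with signals $G_j^\flat$ and noise level $f_0(x)$. Since the parameter set is finite, the Bayes risks converge as well [18, Chapters 7–9].

The limiting Bayes risk is continuous in the noise level, and $f_0(x)$ can be taken arbitrarily close to $A$. At level $A$, this model can be simulated from the band-$\mu$ observation of $G_j$: apply the multiplier $\phi$, and add independent noise with spectral density $A(1-\phi^2)$. Consequently
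$$\liminf h^{-2\beta}R_n(T)\ge\rho(\lambda_2)-\epsilon .$$
Let $\epsilon\to0$ and $\lambda_2\downarrow\lambda$, and use Lemma 5(iv). For $R_n^*$, repeat the argument with $\mu=\lambda_2=\infty$ and $f_j^\flat=f_j$.

*Part (ii).* For $\lambda>0$, take $K$ from Lemma 5(iii) with $\mu=\lambda$. By Lemma 2, the estimate (4) has absolute bias at most $h^\beta(\kappa\lambda^{-\beta}+\epsilon+o(1))$, uniformly on $\Sigma$. Its variance is $O(1/(nh))+o(h^{2\beta})=o(h^{2\beta})$. This is the upper bound.

For the lower bound, take $\mu>\lambda$, the function $\Gamma$ of Lemma 5(iii), and $v$ from (6). By Lemma 6, $f_0\pm v'\in\Sigma$ for large $n$. Their values at $x$ differ by $2h^\beta\Gamma'(0)$. By Lemma 4, the two laws of $\widehat{\mathscr L}_T$ are at total variation distance $o(1)$. The two-point bound gives
$$R_n(T)\ge(1-o(1))\,h^{2\beta}\,\Gamma'(0)^2 .$$
Let $\epsilon\to0$ and $\mu\downarrow\lambda$. □

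## 4. Comparison of the nodes and of the estimates

For fixed $b$ and $\xi>0$, a Riemann sum gives
$$\Psi_{T_{\alpha,b}}(\alpha\xi)\to\frac1{\ln b}\ln\Big(1+\frac{\ln^2b}{\xi^2}\Big),\qquad\text{so that}\qquad\Omega_{T_{\alpha,b}}\sim\frac{\alpha\ln b}{\sqrt{b^x-1}} . \tag{16}$$
Any $\alpha$ distinct nodes in $[\alpha/x,\alpha/x+1]$ have $\Omega_T\sim\alpha/x$, and so they attain (1) asymptotically. The location $\alpha/x$ is the one used in the Post–Widder inversion formula.

**Corollary 7.** *Let $\beta>1/2$, $x>0$ and $b>1$ be fixed.*

*(i) If $\alpha n^{-1/(2\beta+1)}\to a\in[0,\infty]$, then*
$$n^{2\beta/(2\beta+1)}R_n(T_{\alpha,b})\to\rho\Big(\frac{a\ln b}{\sqrt{b^x-1}}\Big),\qquad n^{2\beta/(2\beta+1)}\inf_{|T|\le\alpha}R_n(T)\to\rho\Big(\frac ax\Big).$$

*(ii) If $n^{a_0}\le\alpha=o(n^{1/(2\beta+1)})$ for some $a_0>0$, then*
$$R_n(T_{\alpha,b})\sim\kappa^2\Big(\frac{\sqrt{b^x-1}}{\alpha\ln b}\Big)^{2\beta},\qquad\inf_{|T|\le\alpha}R_n(T)\sim\kappa^2\Big(\frac x\alpha\Big)^{2\beta}.$$

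**Proof of Corollary 7.** For finite $a$ in (i), and for (ii) with $h=1/\alpha$, apply Theorem 1 with (16) and with the clustered nodes. For the lower bounds on the infima, pass to subsequences along which $h\Omega_T$ converges and use (1). For $a=\infty$, use subsets of the grid, the continuity of $\rho$ at infinity, and $R_n(T)\ge R_n^*$. □

Thus no choice of $o(n^{1/(2\beta+1)})$ positive nodes attains the optimal rate, whatever estimate is used. If $\alpha n^{-1/(2\beta+1)}\to\infty$, the grid attains even the minimax constant of the whole sample. For $\beta=2$, part (ii) reads
$$R_n(T_{\alpha,b})\sim\frac{\pi^4L^2}{64}\,\frac{(b^x-1)^2}{(\alpha\ln b)^4}.$$

In both regimes, $\alpha$ grid nodes are equivalent to $e(y)\alpha$ optimal nodes, where $y=x\ln b$ and $e(y)=y/\sqrt{e^y-1}$. Table 1 evaluates this formula. Its maximum is at the positive root of $y=2(1-e^{-y})$, so the best base is $b\approx\exp(1.594/x)$.

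**Table 1.** Efficiency of the equidistant grid.

| $x\ln b$ | 0.1 | 0.5 | 1 | 1.594 | 3 | 5 |
|---|---|---|---|---|---|---|
| $e(x\ln b)$ | 0.308 | 0.621 | 0.763 | 0.805 | 0.687 | 0.412 |

Finally, we state a result for a single density, in the form of Theorem 1 of [1].

**Corollary 8.** *Let $f$ be any density on $\mathbb R_+$ that is twice continuously differentiable near $x>0$. Let $h=n^{-1/5}$ and $\alpha\sim an^{1/5}$ with $0<a<\infty$, and put $\lambda=a\ln b/\sqrt{b^x-1}$. Take $K\in\mathcal S_\lambda$ with $0\le\hat K\le1$ and $\hat K=1$ near zero. Then the estimate (4) on $T_{\alpha,b}$, with $\delta$ small enough, satisfies*
$$\lim n^{4/5}\,\mathrm{MSE}\{\hat f_{T,K}(x)\}=f(x)\int K^2\le\frac{a\,f(x)\ln b}{\pi\sqrt{b^x-1}} .$$

**Proof of Corollary 8.** By (16) and Lemma 2, the estimate differs by $O(h^p)$, for every $p$, from the kernel estimate with kernel $K$ and bandwidth $h$. The kernel has integral one and vanishing first and second moments, and it decreases rapidly. So the bias is $o(h^2)$ and the variance is $(f(x)\int K^2+o(1))/(nh)$. Plancherel's theorem gives $\int K^2\le\lambda/\pi$. □

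The bound in [1, (28)], with $\alpha\sim n^{2/5}$, has a squared bias term plus the constant $f(x)\ln b/\sqrt{\pi(b^x-1)}$. With $a=1$, Corollary 8 has no bias term and a smaller constant. It uses $n^{1/5}$ values and needs no tail conditions. The disappearance of the bias at a fixed $f$ is the familiar effect of a higher-order kernel. It is not uniform in $f$, and Theorem 1 gives the exact uniform limit.

## 5. Conclusion

For $\beta>1/2$, a fixed $x>0$ and positive nodes satisfying (2), the empirical Laplace transform has the same limiting minimax MSE as a Gaussian observation restricted to the frequencies below $\Omega_T$. This determines the number of values needed for the optimal rate, their best location, and the best base of the equidistant grid.

The constant $\rho(\lambda)$ is characterized by the Gaussian model and is not given in closed form. The estimate approaching it comes from a minimax theorem. The linear estimate (4) is explicit once $K$ is chosen, and it approaches the minimax constant in the regime of Theorem 1(ii).

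The assumption $\beta>1/2$ is needed only for the lower bounds, through Lemma 4. We do not treat adaptation to $\beta$ or the endpoint $x=0$. As in [1], the transform values are taken to be exact. The coefficients in (4) can be very large, so computing the estimate requires high precision.

## References

[1] F. Elmagbri, R.M. Mnatsakanov, Nonparametric density estimation based on the scaled Laplace transform inversion, Trans. A. Razmadze Math. Inst. 172 (2018) 440–447.

[2] R.M. Mnatsakanov, K. Sarkisian, A. Hakobyan, Approximation of the ruin probability using the scaled Laplace transform inversion, Appl. Math. Comput. 268 (2015) 717–727.

[3] S.X. Chen, Beta kernel estimators for density functions, Comput. Statist. Data Anal. 31 (1999) 131–145.

[4] K. Bertin, N. Klutchnikoff, Minimax properties of beta kernel estimators, J. Statist. Plann. Inference 141 (2011) 2287–2297.

[5] F. Ouimet, Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target, arXiv:2602.10103 (2026).

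[6] T.M. Pham Ngoc, Statistical minimax approach of the Hausdorff moment problem, arXiv:0705.1235 (2007).

[7] J. Lee, E.H. Kennedy, Minimax rates for learning smooth populations of parameters, arXiv:2610.04135 (2026).

[8] D.J. Newman, A general Müntz–Jackson theorem, Amer. J. Math. 96 (1974) 340–345.

[9] P. Borwein, T. Erdélyi, A sharp Bernstein-type inequality for exponential sums, J. Reine Angew. Math. 476 (1996) 127–141.

[10] P. Borwein, T. Erdélyi, Nikolskii-type inequalities for shift invariant function spaces, Proc. Amer. Math. Soc. 134 (2006) 3243–3246.

[11] T. Erdélyi, Inequalities for exponential sums, Sb. Math. 208 (2017) 433–464; numbering as in arXiv:1602.02315.

[12] D.L. Donoho, M.G. Low, Renormalization exponents and optimal pointwise rates of convergence, Ann. Statist. 20 (1992) 944–970.

[13] A. Martinez, An Introduction to Semiclassical and Microlocal Analysis, Springer, New York, 2002.

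[14] V. Bally, L. Caramellino, On the distance between probability density functions, arXiv:1311.7555 (2013).

[15] L. Hörmander, A new proof and a generalization of an inequality of Bohr, Math. Scand. 2 (1954) 33–45.

[16] G. Pólya, G. Szegő, Problems and Theorems in Analysis II, Springer, Berlin, 1976.

[17] K. Fan, Minimax theorems, Proc. Natl. Acad. Sci. USA 39 (1953) 42–47.

[18] A.W. van der Vaart, Asymptotic Statistics, Cambridge University Press, Cambridge, 1998.
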